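\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{mathrsfs}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.4in, bottom=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Maximum-weight members of arbitrary set systems]{Typical values of maximum-weight members of arbitrary set systems with independent light-tailed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Give the elements of a finite set i.i.d.\ weights and consider the heaviest member of a family of subsets, each of size at most $\ell$. Cheng, Liu, Tkocz and Xu found its weight asymptotically for five families of subgraphs, when the weights are symmetric with regular tails. We prove one formula, with the sharp constant, for an arbitrary family. It involves only the overlaps of the members and applies whenever the expected optimum divided by $\ell$ tends to infinity. The weights are assumed to be centred, with an exponential moment and with upper quantiles asymptotic to the inverse rate function; given the first two assumptions, the third is necessary. For such weights we deduce the weight of the heaviest copy in $K_n$ of any graph, of any size and balanced or not, whose expectation threshold tends to zero. For standard Gaussian weights, the formula gives the expected optimum of every family to within $4\ell$.
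\end{abstract}

\maketitle

\section{Introduction}

How heavy is the heaviest spanning tree, or Hamilton cycle, or copy of a given graph, when the edges of $K_n$ carry i.i.d.\ weights? For the minimum of nonnegative weights, questions of this kind lead to constants specific to each structure, such as Frieze's $\zeta(3)$ from \cite{F} and Aldous's $\zeta(2)$ from \cite{A}. For the maximum of unbounded weights, the known answers are more uniform. Mordant and Segers solved the Gaussian assignment problem to first order in \cite{MS}, and Lifshits and Tadevosian found the asymptotics of the mean for weights with an unbounded, slowly varying quantile function in \cite{LT} (see \cite{Mo} for rectangular matrices). In \cite{CLTX}, Cheng, Liu, Tkocz and Xu considered symmetric weights with regular tails and rate function $\Lambda_*$. They showed that the optimum is $(1+o(1))n\Lambda_*^{-1}(\log n)$ for perfect matchings, spanning trees, Hamilton cycles and paths between two given vertices, and $(1+o(1))\ell\Lambda_*^{-1}(\frac v\ell\log n)$ for copies of a fixed balanced graph with $v$ vertices and $\ell$ edges. Their proof matches the union bound by keeping the edges above a single level and quoting a threshold theorem for the structure in question. In general several levels matter, and the union bound has the wrong constant. This happens already for $K_4$ with a pendant edge.

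For arbitrary families, two kinds of results are available. Talagrand's majorizing measure theorem \cite{T1} and its extensions (for instance \cite{T2}) determine the expected optimum up to a constant factor. So do their recent information-theoretic forms, due to Liu \cite{Liu} and Zadik \cite{Z} for Gaussian weights and to Hu, Wang and Wu \cite{HWW} for log-concave tails; see also Bednorz, Martynek and Meller \cite{BMM}, who work with overlap profiles of stationary families. The sharp constant was obtained by Barvinok and Samorodnitsky in \cite{BS} for certain weights with exponential tails. For logistic weights and a family $\C$ of $\ell$-sets, they showed that the expected optimum is asymptotic to $\log|\C|$ when $\ell^{-1}\log|\C|\to\infty$. For lighter tails the cardinality of $\C$ does not determine the answer, and we know of no earlier asymptotically exact formula for general families.

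In this note we give such a formula. It holds for centred light-tailed weights under a necessary and sufficient tail condition, and for every sequence of families whose expected optimum per element tends to infinity (a variant covers bounded weights). Our results contain the first-order asymptotics of \cite{CLTX} and \cite{BS}. The main tool is a pruning procedure which finds a member that is heavy at all levels at once, with no appeal to threshold theorems.

\section{Results}

We begin with the weights. For a random variable $X$, put $\Lambda(s)=\log\E e^{sX}$, let $A$ be the essential supremum of $X$, and define
\[
f(t)=\inf\{x:\ \p{X>x}\le e^{-t}\},\qquad g(t)=\inf_{s>0}\frac{t+\Lambda(s)}{s}.
\]
If $Y$ is a standard exponential random variable, then $f(Y)$ has the law of $X$. Suppose that $\E X=0$ and $\Lambda(s)<\infty$ for some $s>0$. Then $g$ is the generalised inverse $\Lambda_*^{-1}$ of the rate function $\Lambda_*(x)=\sup_s\{sx-\Lambda(s)\}$ on $[0,\infty)$. It is continuous, concave and nondecreasing, with $g(0)=0$. Chernoff's inequality says that $f\le g$, and both functions tend to $A$. We call such an $X$ \emph{admissible} if it is not identically zero and
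\begin{equation}\label{eq:adm}
f(t)=(1+o(1))g(t)\qquad\text{as }t\to\infty.
\end{equation}
This is automatic when $A<\infty$. When $A=\infty$, it follows from the regularity assumption of \cite{CLTX}, namely $-\log\p{X>x}\sim\Lambda_*(x)$. Indeed, at $x=f(t)$ this gives $\Lambda_*(f(t))\ge(1-o(1))t$, so $f(t)\ge(1-o(1))g(t)$ by concavity. Thus every nonzero variable allowed in \cite{CLTX} is admissible. The converse fails even for symmetric variables (see Section \ref{sec:tail}).

Now let $\C$ be a nonempty family of subsets of a finite set $E$, each of size at most $\ell$, where $\ell\ge1$. Let $(X_e)_{e\in E}$ be independent copies of $X$ and set
\[
W=\max_{H\in\C}\sum_{e\in H}X_e.
\]
Write $d(H,H')=\max\{|H\setminus H'|,|H'\setminus H|\}$. For a probability measure $\mu$ on $\C$, let
\begin{equation}\label{eq:phi}
\phi_\mu(t)=-\sum_{H\in\C}\mu(H)\log\sum_{H'\in\C}\mu(H')e^{-t\,d(H,H')},\qquad t\ge0.
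\end{equation}
This function is concave and nondecreasing, and $0\le\phi_\mu(t)\le\min\{\ell t,\log|\C|\}$. It is the similarity-sensitive entropy of Leinster and Cobbold \cite{LC}, and a variant of the dual form of the rate-distortion function used in \cite{Liu,HWW}. Fix any group of permutations of $E$ that preserve $\C$ (the trivial group is allowed) and define
\begin{equation}\label{eq:Phi}
\Phi=\sup_\mu\int_0^\infty\phi_\mu'(t)\,g'(t)\,dt,
\end{equation}
where $\mu$ runs over the measures invariant under the group. If the group is transitive on $\C$, then $\mu$ is uniform, and $\Phi$ depends on $\C$ only through the law of the overlap of two independent random members.

For a sequence of families $\C_n$ we write $\ell_n,W_n,\Phi_n$. We call the sequence \emph{diffuse} if $\phi_{\mu_n}(t_n)\sim\ell_nt_n$ for some invariant measures $\mu_n$ and some $t_n\to\infty$. The notation $W_n\simeq a_n$ means that $\E|W_n/a_n-1|\to0$. It implies both $\E W_n\sim a_n$ and $W_n=(1+o(1))a_n$ with high probability (w.h.p.).

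\begin{theorem}\label{thm:main}
Let $X$ be admissible.
\begin{enumerate}[(a)]
\item For every $\e>0$ there is a constant $C$, depending only on $\e$ and the law of $X$, such that for every family $\C$ of sets of size at most $\ell$,
\[
\E|W-\Phi|\le\e\Phi+C\ell.
\]
\item If $\Phi_n/\ell_n\to\infty$ (equivalently, $\E W_n/\ell_n\to\infty$), or if $(\C_n)$ is diffuse, then
\[
W_n\simeq\Phi_n.
\]
\end{enumerate}
Conversely, let $X$ be centred and nonzero, with $\Lambda(s)<\infty$ for some $s>0$. If $W_n=(1+o(1))\Phi_n$ w.h.p.\ for the diffuse sequence of families of single edges of $K_n$, then $X$ is admissible.
\end{theorem}

When $g(t)\sim t$, as for logistic weights, $\Phi$ is asymptotic to the largest entropy $\sup_\mu\phi_\mu(\infty)=\log|\C|$ in this regime, which is the asymptotic formula of \cite{BS}.

We next evaluate $\Phi$ for copies of a graph. Graphs have no isolated vertices and are identified with their edge sets. We write $v(F)$ and $c(F)$ for the numbers of vertices and components of $F$, and $M(F)$ for the number of copies of $F$ in $K_n$. Let $\rho$ be a nonnegative function on the subgraphs of a graph with $\ell$ edges, with $\rho(\varnothing)=0$. The \emph{slopes} of $\rho$ are the $\ell$ successive increments of the greatest convex minorant of
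\[
k\mapsto\min\{\rho(F):\ |F|=k\},\qquad k=0,1,\dots,\ell.
\]
They form a nondecreasing sequence whose first term is $\min_{F\ne\varnothing}\rho(F)/|F|$.

\begin{theorem}\label{thm:graphs}
Let $X$ be admissible, let $H_n$ be any graph with $\ell_n\ge1$ edges and at most $n$ vertices, and let $W_n$ be the largest weight of a copy of $H_n$ in $K_n$.
\begin{enumerate}[(a)]
\item Let $y_1\le\dots\le y_{\ell_n}$ be the slopes of $\log M(F)$. If $y_1\to\infty$, or if $\ell_n^{-1}\sum_kg(y_k)\to\infty$, then
\[
W_n\simeq\sum_{k=1}^{\ell_n}\Lambda_*^{-1}(y_k).
\]
\item Suppose that $H_n$ has maximum degree $o(\log n)$ and $n^{\alpha+o(1)}$ vertices, where $\alpha\in[0,1]$. Let $z_1\le\dots\le z_{\ell_n}$ be the slopes of $v(F)-\alpha c(F)$. Then
\[
W_n\simeq\sum_{k=1}^{\ell_n}\Lambda_*^{-1}(z_k\log n).
\]
\end{enumerate}
\end{theorem}

Here $e^{-y_1}=\max_{F\neq\varnothing}M(F)^{-1/|F|}$ is the expectation threshold of Kahn and Kalai \cite{KK}, so (a) covers all graphs for which this threshold tends to zero. For a fixed balanced graph, $\alpha=0$ and every $z_k$ equals $v(H_n)/\ell_n$, which is Theorem 2(d) of \cite{CLTX}. Part (b) also gives
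\begin{align*}
W_n&\simeq6g(\tfrac23\log n)+g(\log n)&&\text{for $K_4$ with a pendant edge,}\\
W_n&\simeq m\tbinom r2\,g\Big(\tfrac{2(r-\alpha)}{r(r-1)}\log n\Big)&&\text{for $m=n^{\alpha+o(1)}$ disjoint copies of a fixed $K_r$,}\\
W_n&\simeq2n\,g(\tfrac12\log n)&&\text{for the $\sqrt n\times\sqrt n$ grid.}
\end{align*}
(The grid is a union of two forests, so $z_1\ge\frac12$, while the average slope tends to $\frac12$.) For $\alpha=0$, the slopes are the reciprocal densities of the layers in the onion decomposition, which Lee, Pernice, Rajaraman and Zadik used in \cite{LPRZ} to study recovery of planted subgraphs. For a fixed graph and Gaussian weights, the partite version of the problem is a nonhierarchical random energy model, solved by Bolthausen and Kistler in \cite{BK}.

For families with nearly the largest possible number of members, we need neither \eqref{eq:adm} nor an exponential moment.

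\begin{theorem}\label{thm:rich}
Let $X$ be integrable, with $\p{X>0}>0$ and $f(t+1)/f(t)\to1$ as $t\to\infty$. Let $\C_n$ be a family of subsets of an $N_n$-element set, each of size at most $\ell_n$, where $N_n/\ell_n\to\infty$. If, for a fixed $\kappa>0$, at least $(\kappa N_n/\ell_n)^{\ell_n}$ members have size exactly $\ell_n$, then
\[
W_n\simeq\ell_n\,f\big(\log(N_n/\ell_n)\big).
\]
\end{theorem}

The condition on $f$ is the slow variation assumed in \cite{LT}. It holds for admissible weights, and also for lognormal and stretched exponential ones. There are $n!$ perfect matchings in $K_{n,n}$, and $K_n$ has $n^{n-2}$ spanning trees, $(n-1)!/2$ Hamilton cycles and $(n-2)!$ Hamilton paths between two given vertices. So Theorem \ref{thm:rich} contains Theorems 1 and 2(a)--(c) of \cite{CLTX}. It also gives $W_n\simeq n^2f(\log n)$ for the planar three-dimensional assignment problem, since there are at least $(n/e^2)^{n^2}$ Latin squares of order $n$ (see \cite[Chapter 17]{vLW}).

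Finally, for Gaussian weights the multiplicative error disappears.

\begin{corollary}\label{cor:gauss}
If $X$ is standard Gaussian, then for every family $\C$ of sets of size at most $\ell$,
\[
\left|\,\E W-\sup_\mu\int_0^\infty\frac{\phi_\mu(t)}{(2t)^{3/2}}\,dt\,\right|\le4\ell.
\]
\end{corollary}

\section{Proofs}

\subsection{Overview}
We write $X_e=f(Y_e)$ with independent standard exponentials $Y_e$. The concave function $g$ is a mixture of the functions $\min\{y,t\}$, so we compare $\E\sum_{e\in H}\min\{Y_e,t\}$ with $\phi_\mu(t)$, for a random member $H$ with law $\mu$. The upper bound holds however $H$ is chosen. The main step is to choose one $H$ which nearly attains it for all $t$ simultaneously.

We do this by deleting elements one at a time. The surviving set turns out to be a planted member together with independent noise, as in the Bayesian proof by Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ} of the spread lemma of \cite{ALWZ,FKNP}. Following conditional marginals and entropy along such a process is an idea familiar from localization schemes \cite{CE} and from the relation between information and estimation error \cite{GSV}, which is also used in \cite{Z}. Here the weights themselves drive the process, and this turns an entropy estimate into a lower bound on the weights.

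\subsection{Two reductions}
Add to $E$ a set $D=\{d_1,\dots,d_\ell\}$ of dummy elements, with their own $Y_e$ and $X_e=f(Y_e)$, and replace each $H\in\C$ by $\tilde H=H\cup\{d_1,\dots,d_{\ell-|H|}\}$. Then $|\tilde H\setminus\tilde H'|=d(H,H')$, so $\phi_\mu$ is unchanged. The group acts trivially on $D$. From now on, members are padded in this way and have size exactly $\ell$, while $W$ keeps its original meaning. For every padded member $H$,
\begin{equation}\label{eq:pad}
W\ge\sum_{e\in H\setminus D}X_e\ge\sum_{e\in H}X_e-\sum_{e\in D}X_e^+.
\end{equation}

Next, let $\nu$ be the measure on $(0,\infty]$ with $\nu((t,\infty])=g'(t+)$. By Fubini's theorem,
\begin{equation}\label{eq:mix}
g(y)=\int\min\{y,t\}\,\nu(dt),\qquad\Phi_\mu:=\int_0^\infty\phi_\mu'(t)g'(t)\,dt=\int\phi_\mu(t)\,\nu(dt).
\end{equation}
Values at $t=\infty$ are understood as limits. The inequalities that we integrate against $\nu$ extend to $t=\infty$ by monotone convergence.

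\subsection{Pruning}

\begin{lemma}\label{lm:prune}
Let $\mu$ be a probability measure on the $\ell$-subsets of a finite set $E$, and let $(Y_e)_{e\in E}$ be independent standard exponentials. There is a random set $H$ with law $\mu$, determined by $(Y_e)$, such that
\begin{equation}\label{eq:prune}
\E\sum_{e\in H}\min\{Y_e,t\}\ge\phi_\mu(t)-\ell\qquad\text{for all }t\ge0.
\end{equation}
Moreover, $Y_e\ge\xi_e$ for $e\in H$, where, conditionally on $H$, the $\xi_e$ are independent standard exponentials.
\end{lemma}

\begin{proof}
For $Z\subset E$, let $m(Z)=\mu\{S:S\subset Z\}$. When $m(Z)>0$, put
\[
q_e(Z)=\frac{\mu\{S:e\in S\subset Z\}}{m(Z)}\quad(e\in E),\qquad r_e(Z)=1-q_e(Z)=\frac{m(Z\setminus\{e\})}{m(Z)}\quad(e\in Z).
\]
Then $\sum_eq_e(Z)=\ell$ and $\sum_{e\in Z}r_e(Z)=|Z|-\ell$.

\emph{Step 1: the procedure.} Start from $Z_0=E$. While $e$ belongs to the surviving set $Z_t$, charge it at rate $r_e(Z_t)$, so that its total charge is
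\[
p_e(t)=\int_0^t\1_{\{e\in Z_s\}}\,r_e(Z_s)\,ds.
\]
Delete $e$ when its charge reaches $Y_e$.

Recall the lack of memory property. If the $R_e$ are independent standard exponentials and the $r_e\ge0$ are not all zero, then $\tau=\min_eR_e/r_e$ is exponential with rate $\sum_er_e$. The minimiser is independent of $\tau$ and equals $e$ with probability proportional to $r_e$. Given both, the other residuals $R_a-r_a\tau$ are again independent standard exponentials.

Applying this at each deletion, we see that $(Z_t)$ is a Markov chain which jumps from $Z$ to $Z\setminus\{e\}$ at rate $r_e(Z)$. In particular, $m(Z_t)$ stays positive. The total rate is $|Z|-\ell$, so the chain stops after $|E|-\ell$ deletions at an $\ell$-set $H$ with $\mu(H)>0$. Given the whole trajectory, the residuals $\xi_e=Y_e-p_e(\infty)$, $e\in H$, are independent standard exponentials. For $e\in H$ we have $Y_e\ge\xi_e$ and
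\begin{equation}\label{eq:charge}
\min\{Y_e,t\}\ge p_e(t).
\end{equation}

\emph{Step 2: the law of the process.} A given sequence of deletions $E=Z^0\supset Z^1\supset\dots\supset Z^{|E|-\ell}=S$ has probability
\[
\prod_{i=1}^{|E|-\ell}\frac{m(Z^i)}{m(Z^{i-1})\,(|Z^{i-1}|-\ell)}=\frac{\mu(S)}{(|E|-\ell)!}.
\]
The holding times are independent of this sequence, and are independent exponentials with rates $|E|-\ell,\dots,1$. Hence the process has the same law as the following one: draw $H$ from $\mu$, and delete the elements outside $H$ at independent standard exponential times. Thus, given $H$, the set $Z_t$ contains each element outside $H$ independently with probability $e^{-t}$.

This has two consequences. First, Bayes' formula gives $\p{e\in H\mid Z_t}=q_e(Z_t)$, so
\begin{equation}\label{eq:mmse}
\E\sum_{e\in H}p_e(t)=\int_0^t\E\sum_{e\in E}q_e(Z_s)\big(1-q_e(Z_s)\big)\,ds.
\end{equation}
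Second, $\E[m(Z_t)\mid H]=\sum_S\mu(S)e^{-t|S\setminus H|}$, so by Jensen's inequality,
\begin{equation}\label{eq:jensen}
-\E\log m(Z_t)\ge\phi_\mu(t).
\end{equation}

\emph{Step 3: the entropy estimate.} The generator of the chain is
\[
\LL u(Z)=\sum_{a\in Z:\ r_a(Z)>0}r_a(Z)\big(u(Z\setminus\{a\})-u(Z)\big).
\]
With the convention $0\log0=0$, we have
\begin{equation}\label{eq:gen}
\LL(-\log m)(Z)=-\sum_{e\in Z}r_e\log r_e,\qquad\LL q_e(Z)=0.
\end{equation}
The second identity holds because each $\ell$-set $S\subset Z$ avoids exactly $|Z|-\ell$ elements of $Z$, so that $\sum_{a\in Z}\mu\{S:e\in S\subset Z\setminus\{a\}\}=(|Z|-\ell)\,m(Z)\,q_e(Z)$.

Let $\gamma(q)=q+(1-q)\log(1-q)$ on $[0,1]$. This function is convex, $0\le\gamma(q)\le q$, and $q\gamma'(q)-\gamma(q)=-\log(1-q)-q$. Fix $Z$ and $e\in Z$ with $0<q_e<1$, and write $q_e^a=q_e(Z\setminus\{a\})$. Since $\LL q_e=0$,
\[
\LL(\gamma\circ q_e)(Z)=\sum_{a:\ r_a>0}r_a\Big[\gamma(q_e^a)-\gamma(q_e)-\gamma'(q_e)(q_e^a-q_e)\Big].
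\]
Every term is nonnegative. We keep only the term $a=e$, for which $q_e^a=0$, and get
\begin{equation}\label{eq:gamma}
\LL(\gamma\circ q_e)(Z)\ge-r_e\log r_e-q_e(1-q_e).
\end{equation}
If $q_e(Z)\in\{0,1\}$, then no jump changes $q_e$. In that case $\LL(\gamma\circ q_e)(Z)=0$, and for $e\in Z$ the right side of \eqref{eq:gamma} vanishes too.

By \eqref{eq:gen} and \eqref{eq:gamma}, the function $u=-\log m-\sum_e\gamma\circ q_e$ satisfies $\LL u\le\sum_eq_e(1-q_e)$. Also $u(E)\le0$ and $u\ge-\log m-\ell$. Dynkin's formula and \eqref{eq:mmse} therefore give
\[
\E\sum_{e\in H}p_e(t)\ge\E u(Z_t)-u(E)\ge-\E\log m(Z_t)-\ell.
\]
Together with \eqref{eq:charge} and \eqref{eq:jensen}, this proves \eqref{eq:prune}.
\end{proof}

We apply the lemma to padded families, on the ground set $E\cup D$. The left side of \eqref{eq:prune} is nonnegative and $\phi_\mu(t)\le\ell t$, so the error $\ell$ can be replaced by $\ell\min\{1,t\}$. Integrating against $\nu$, we obtain
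\begin{equation}\label{eq:low}
\E\sum_{e\in H}g(Y_e)\ge\Phi_\mu-\ell g(1).
\end{equation}
For bounded weights and for Theorem \ref{thm:rich}, we use \eqref{eq:prune} at one value of $t$.

\begin{lemma}\label{lm:level}
Let $X$ be integrable with $\p{X>0}>0$. Suppose that measures $\mu_n$ on $\C_n$ and numbers $t_n>s_n\to\infty$ satisfy
\[
\ell_n(t_n+1)-\phi_{\mu_n}(t_n)=o\big(\ell_n(t_n-s_n)\big).
\]
Then $\E W_n\ge(1-o(1))\ell_nf(s_n)$.
\end{lemma}

\begin{proof}
We drop the index $n$. Note that $f(s)$ is eventually bounded below by a positive constant. Take $H$ from Lemma \ref{lm:prune} and let $B=\{e\in H:Y_e\le s\}$. Then
\[
(t-s)\,\E|B|\le\E\sum_{e\in H}\big(t-\min\{Y_e,t\}\big)\le\ell(t+1)-\phi_\mu(t),
\]
so $\E|B|=o(\ell)$. The elements of $H\setminus B$ have weight at least $f(s)$, and the expected number of dummies among them is at most $\ell e^{-s}$. Since $X_e\ge f(\xi_e)$ on $H$, for every $K>0$ we have
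\[
\E\sum_{e\in B}X_e^-\le K\,\E|B|+\ell\,\E(X^--K)^+.
\]
This is $o(\ell)$ if $K\to\infty$ slowly enough. The first inequality in \eqref{eq:pad} now gives the claim.
\end{proof}

\subsection{The upper bound}
Let $V$ be the maximum of $\sum_{e\in H}g(Y_e)$ over the padded members $H$. Since $f\le g$ and $g\ge0$, we have $W\le V$.

\begin{lemma}\label{lm:up}
For every $\theta\in(0,1]$,
\[
\theta\,\E V\le\Phi+\ell\int\log\E e^{\theta\min\{Y,t\}}\,\nu(dt).
\]
In particular, $(1-e^{-b})\E V\le\Phi+\ell g(b)$ for every $b>0$.
\end{lemma}

\begin{proof}
Choose $H$ uniformly among the members attaining $V$. Its law $\mu$ is invariant. Fix $t$ and write $U(S)=\sum_{e\in S}\min\{Y_e,t\}$. For every member $H'$ we have $\theta U(H)-t|H\setminus H'|\le\theta U(H')$, so
\[
e^{\theta U(H)}\sum_{H'}\mu(H')e^{-t|H\setminus H'|}\le\sum_{H'}\mu(H')e^{\theta U(H')}.
\]
Taking logarithms and expectations, and using Jensen's inequality on the right, we get
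\[
\theta\,\E U(H)-\phi_\mu(t)\le\ell\log\E e^{\theta\min\{Y,t\}}.
\]
Integration against $\nu$ gives the first claim. If $\theta=1-e^{-b}$, then $\E e^{\theta Y}=e^b$, so the last logarithm is at most $\min\{b,t\}$. The second claim follows from \eqref{eq:mix}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Part (a).} Let $\e\in(0,1)$. By \eqref{eq:adm}, there is $t_0$ such that $f\ge(1-\e)g$ on $[t_0,\infty)$. Hence
\[
f(y)\ge(1-\e)g(y)-g(t_0)-f(y)^-\qquad\text{for all }y>0.
\]
For an invariant $\mu$, take $H$ from Lemma \ref{lm:prune}. On $H$ we have $f(Y_e)^-\le f(\xi_e)^-$, so \eqref{eq:pad} and \eqref{eq:low} yield
\[
\E W\ge(1-\e)\big(\Phi_\mu-\ell g(1)\big)-\ell g(t_0)-\ell\,\E|X|.
\]
We take the supremum over $\mu$ and apply Lemma \ref{lm:up} with $b$ large. For a constant $C_1$ depending only on $\e$ and the law of $X$, this gives
\begin{equation}\label{eq:sandwich}
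(1-\e)\Phi-C_1\ell\le\E W\le\E V\le(1+\e)\Phi+C_1\ell.
\end{equation}

It remains to see that $V$ is concentrated. Define $V'$ like $V$, with $g(\max\{y,1\})$ in place of $g(y)$. Then $0\le V'-V\le\ell g(1)$. By concavity, the new function is $g(1)$-Lipschitz, so $V'$ is a $g(1)\sqrt\ell$-Lipschitz function of $(Y_e)$ in the Euclidean norm. The Poincar\'e inequality for independent standard exponentials states that $\Var(u)\le4\E|\nabla u|^2$ for Lipschitz $u$ (see \cite{BL}). Thus $\Var(V')\le4\ell g(1)^2$, and $\E|V-\E V|\le3\ell g(1)$. Since $W\le V$, \eqref{eq:sandwich} gives
\[
\E|W-\Phi|\le\E(V-W)+\E|V-\E V|+|\E V-\Phi|\le3\e\Phi+3\big(C_1+g(1)\big)\ell.
\]
As $\e$ was arbitrary, (a) follows.

\emph{Part (b).} The equivalence and the case $\Phi_n/\ell_n\to\infty$ follow from (a). Suppose that $(\C_n)$ is diffuse. Concavity and monotonicity give $\phi_{\mu_n}(t)\ge\phi_{\mu_n}(t_n)\min\{t,t_n\}/t_n$, so by \eqref{eq:mix},
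\begin{equation}\label{eq:diffuse}
(1-o(1))\ell_ng(t_n)\le\Phi_n\le\ell_nA.
\end{equation}
Thus $\Phi_n/\ell_n\to A$, which settles the case $A=\infty$. If $A<\infty$, then $A>0$ and $W_n\le A\ell_n$. Lemma \ref{lm:level} with $s_n=t_n/2$ gives $\E W_n\ge(1-o(1))A\ell_n$. Hence $W_n\simeq A\ell_n\sim\Phi_n$.

\emph{The converse.} For the family of the $N=\binom n2$ single edges and the uniform measure, $\phi_\mu(\log N)\ge\log(N/2)$. So the sequence is diffuse, and \eqref{eq:diffuse}, whose proof does not use \eqref{eq:adm}, gives $\Phi_n\ge(1-o(1))g(\log N)$. On the other hand, $W_n\le f(\log N)$ with probability at least $(1-1/N)^N\ge1/4$ for $n\ge3$. The assumed asymptotics thus force $f(\log N)\sim g(\log N)$. Consecutive values of $\log N$ have ratio tending to $1$, the function $f$ is monotone and $g$ is concave, so \eqref{eq:adm} follows.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:graphs}}
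We use the group of all permutations of the vertices, which is transitive on the copies. Write $\ell=\ell_n$, regard $H_n$ as a subgraph of $K_n$, and let $H'$ be a uniformly random copy of it. Then $\Phi_n=\int\phi\,d\nu$, where $\phi(t)=-\log\E e^{-t|H_n\setminus H'|}$. For a function $\rho$ with slopes $w_1\le\dots\le w_\ell$, set
\[
\psi_\rho(t)=\min_{F\subset H_n}\big\{\rho(F)+t(\ell-|F|)\big\}=\sum_{k=1}^\ell\min\{w_k,t\}.
\]
The second equality holds because passing to the convex minorant does not change the minimum of a function plus an affine function. By \eqref{eq:mix}, $\int\psi_\rho\,d\nu=\sum_kg(w_k)=:S_\rho$.

Let $\pi(F)=-\log\p{F\subset H'}$. Splitting according to the value of $H_n\cap H'$, we see that
\[
\max_{F\subset H_n}e^{-\pi(F)-t(\ell-|F|)}\le\E e^{-t|H_n\setminus H'|}\le\sum_{F\subset H_n}e^{-\pi(F)-t(\ell-|F|)},
\]
and so
\begin{equation}\label{eq:pi}
\psi_\pi-\ell\log2\le\phi\le\psi_\pi.
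\end{equation}

\emph{A criterion.} Let $\rho=\rho_n$ be such that for every $\e>0$ there is $C$ with
\begin{equation}\label{eq:crit}
|\pi(F)-\rho(F)|\le\e\rho(F)+C\ell\qquad\text{for all large $n$ and all }F\subset H_n.
\end{equation}
We claim that $W_n\simeq S_\rho$, provided that $S_\rho/\ell\to\infty$ or $w_1\to\infty$. By \eqref{eq:pi}, and since $\phi(t)$ and $\psi_\rho(t)$ both lie in $[0,\ell t]$,
\[
|\phi(t)-\psi_\rho(t)|\le\e\psi_\rho(t)+\ell\min\{C+1,t\}.
\]
Hence $|\Phi_n-S_\rho|\le\e S_\rho+\ell g(C+1)$. If $S_\rho/\ell\to\infty$, then $\Phi_n\sim S_\rho$ and Theorem \ref{thm:main}(b) applies. This includes the case where $w_1\to\infty$ and $A=\infty$. If $w_1\to\infty$ and $A<\infty$, then $\phi(w_1)\sim\psi_\rho(w_1)=\ell w_1$, so the sequence is diffuse and $W_n\simeq\Phi_n\sim A\ell\sim S_\rho$.

\emph{Part (a).} By double counting, $\p{F\subset H'}$ equals the number of copies of $F$ in $H_n$ divided by $M(F)$. That number lies between $1$ and $2^\ell$, so
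\begin{equation}\label{eq:piM}
\log M(F)-\ell\log2\le\pi(F)\le\log M(F).
\end{equation}
Thus \eqref{eq:crit} holds for $\rho=\log M$.

\emph{Part (b).} Let $\Delta$ be the maximum degree of $H_n$, write $v=v(H_n)=n^{\alpha_n}$, and take $\rho(F)=(v(F)-\alpha c(F))\log n$. Since $c(F)\le v(F)/2$ and $|F|\le\Delta v(F)/2$,
\begin{equation}\label{eq:rho}
\rho(F)\ge\tfrac12v(F)\log n\ge\frac{|F|\log n}{\Delta}.
\end{equation}
In particular, $w_1=z_1\log n\to\infty$. It remains to check \eqref{eq:crit}.

Embedding a spanning tree of each component vertex by vertex, we see that there are at most $v^{c(F)}\Delta^{v(F)}$ embeddings of $F$ into $H_n$. There are at least $(n/e)^{v(F)}$ embeddings of $F$ into $K_n$, and $\p{F\subset H'}$ is the ratio of these two counts. By \eqref{eq:rho}, uniformly in $F$,
\[
\pi(F)\ge\big(v(F)-\alpha_nc(F)\big)\log n-v(F)\log(e\Delta)\ge(1-o(1))\rho(F).
\]

For the other direction, fix $K\ge2$. Let $c_0$ be the number of components of $F$ with at most $K$ vertices, so that $c(F)-c_0\le v(F)/K$. These components fall into at most $J=J(K)$ isomorphism types, with multiplicities $m_j$, say. The number of automorphisms of $F$ is therefore at least
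\[
\prod_jm_j!\ge c_0!\,J^{-c_0}\ge v^{c_0}e^{-v}J^{-c_0}.
\]
Using \eqref{eq:piM}, \eqref{eq:rho} and $c_0\le v\le2\ell$, we get
\begin{align*}
\pi(F)\le\log M(F)&\le\big(v(F)-\alpha_nc_0\big)\log n+v+c_0\log J\\
&\le\Big(1+\frac2K+o(1)\Big)\rho(F)+2\ell(1+\log J).
\end{align*}
Since $K$ is arbitrary, \eqref{eq:crit} follows.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:rich}}
We drop the index $n$ and put $L=\log(N/\ell)$. Let $\mu$ be uniform on the members which have size $\ell$ before padding. For each such $H$,
\[
\sum_{H'}\mu(H')e^{-L|H'\setminus H|}\le\Big(\frac{\ell}{\kappa N}\Big)^{\ell}\,2^\ell\,(1+e^{-L})^N\le\Big(\frac{2e}{\kappa}\Big)^\ell e^{-\ell L},
\]
because $H'$ is determined by $H'\cap H$ and $H'\setminus H$. Thus $\ell L-\phi_\mu(L)=O(\ell)$. Choose $r\to\infty$ so slowly that $r\le L/2$ and $f(L-r)\sim f(L)$. Lemma \ref{lm:level} with $t=L$ and $s=L-r$ gives $\E W\ge(1-o(1))\ell f(L)$.

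For large $n$ we have $f(L)>0$, and then
\[
W\le\ell f(L)+R,\qquad\text{where }R=\sum_{e\in E}\big(X_e-f(L)\big)^+.
\]
By lack of memory, $\E R=\ell\,\E[f(L+Y)-f(L)]$. For each $\e>0$ and all large $L$, we have $f(L+y)\le(1+\e)^{y+1}f(L)$ for all $y\ge0$. Hence $\E R=o(\ell f(L))$, and
\[
\E|W-\ell f(L)|\le2\,\E R+\ell f(L)-\E W=o(\ell f(L)).
\]
This completes the proof.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:gauss}}
Here $g(t)=\sqrt{2t}$ and $\nu(dt)=(2t)^{-3/2}dt$, so the supremum in the statement is $\Phi$. Since $\E e^{\min\{Y,t\}}=1+t$, Lemma \ref{lm:up} with $\theta=1$ gives
\[
\E W\le\Phi+\ell\int_0^\infty\frac{\log(1+t)}{(2t)^{3/2}}\,dt=\Phi+\frac{\pi}{\sqrt2}\,\ell.
\]

For the lower bound, we first check that $g-f$ is nonincreasing. Differentiating $t=-\log\p{X>f(t)}$ gives $f'(t)=1/h$, where $h=\E[X\mid X>f(t)]>0$. By Jensen's inequality, $e^{h^2}\le\E[e^{hX}\mid X>f(t)]\le e^{h^2/2+t}$. Thus $h\le\sqrt{2t}$, that is, $f'\ge g'$. For $H$ from Lemma \ref{lm:prune}, it follows that
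\[
\E\sum_{e\in H}(g-f)(Y_e)\le\E\sum_{e\in H}(g-f)(\xi_e)=\ell\sqrt{\pi/2}.
\]
Combining this with \eqref{eq:pad} and \eqref{eq:low}, we obtain
\[
\E W\ge\Phi-\Big(\sqrt2+\sqrt{\pi/2}+\frac1{\sqrt{2\pi}}\Big)\ell\ge\Phi-4\ell,
\]
as required.\hfill$\square$

\section{Final remarks}

\subsection{Conclusion}
For admissible weights, the overlaps of a family determine its maximum weight to first order whenever the expected optimum per element diverges. Outside the setting of Theorem \ref{thm:rich}, we have not treated weights with heavier tails. Our argument for general families uses the concavity of $g$, and it would be interesting to find an explicit formula when $f$ is convex.

\subsection{Bounded weight per element}
The error term of order $\ell$ cannot be removed. Split $2\ell$ elements into pairs and let $\C$ consist of the sets with one element from each pair. For standard Gaussian weights, $\E W=\ell/\sqrt\pi<0.57\ell$. The uniform measure has $\phi_\mu'(t)=\ell/(1+e^t)$, so
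\[
\Phi\ge\ell\sqrt{\pi/2}\,\sum_{k\ge1}\frac{(-1)^{k-1}}{\sqrt k}>0.75\ell.
\]
Thus Corollary \ref{cor:gauss} is optimal up to the value of the constant, and Theorem \ref{thm:main}(b) needs some assumption on the families.

\subsection{The tail condition}\label{sec:tail}
Let $X$ be symmetric and integer-valued, with $\p{X>0}=\frac12$ and $\p{X>k}=e^{-a_k}$ for $k\ge1$, where $a_k=2^{k^2}$. This is one of the variables shown in \cite[Section 4]{CLTX} not to have regular tails. It is nevertheless admissible. Indeed, for $k\ge2$ and $a_{k-1}<t\le a_k$ we have $f(t)=k$. Since $a_{j-1}\ge2ja_k$ for $j\ge k+2$,
\[
e^{\Lambda(a_k)}\le e^{(k+1)a_k}+\sum_{j\ge k+2}e^{ja_k-a_{j-1}}\le e^{(k+1)a_k}+1.
\]
Taking $s=a_k$ in the definition of $g$ gives $g(t)\le k+3$, and \eqref{eq:adm} follows.

\end{document}
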